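# Attaining the optimal tail exponent in D-invariant quantum state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unlikely it can be made that the error of a quantum state estimate leaves a large convex region. For a finite-dimensional D-invariant model at a full-rank state, with or without nuisance parameters, the smallest mass that the limiting distribution of a locally asymptotically covariant measurement can place outside $RK$ is $\exp(-R^2E+o(R^2))$. The exponent $E$ is the height of the tallest smooth bump supported in $K$ whose Hessian is bounded below by minus the RLD Fisher information matrix, so it is governed by a Monge–Ampère equation. Minimized over states, it also gives the exact leading constant in the number of copies needed to estimate a fixed set of expectation values, when the tolerance $\epsilon$ and the failure probability $\delta$ tend to zero at arbitrary relative rates. Normal limiting distributions are optimal for the mean square error, but in general not for the tail: for two incompatible parameters they attain $E$ only when $K$ is an ellipse. For symmetric regions they lose at most a factor 2 in the exponent, and cubes of growing dimension approach this factor. As an illustration, estimating two Pauli expectations of a qubit to within $\epsilon$ each takes $(3.3934\ldots+o(1))\,\epsilon^{-2}\ln(1/\delta)$ copies in the worst case, whereas normal statistics give the constant 4.

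## 1. Introduction

The asymptotic theory of quantum state estimation is well understood when precision is measured by the mean square error (MSE). The limit is the Holevo bound [2], and it is attained by measurements with asymptotically normal errors [1,3,4,5]. In many applications, however, one wants the error to lie in a prescribed region with very high probability. In regular classical models the two goals agree: by the convolution theorem and Anderson's lemma, one normal law is optimal for all symmetric convex regions [6], and this persists for moderate deviations [7].

Yang, Chiribella and Hayashi [1] obtained a quantum statement of this kind. They studied the limiting distribution of measurements satisfying *local asymptotic covariance*. For D-invariant models with non-degenerate spectrum, they showed that a normal law minimizes the probability of leaving an ellipsoid, provided that the ellipsoid satisfies a commutation condition with the D-matrix [1, Theorem 9]. This covers a thin family of regions. It excludes, for instance, the boxes that describe simultaneous confidence intervals.

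In this work we ask how thin the tail of a limiting distribution can be outside an *arbitrary* convex region, and we give the exact answer on the exponential scale. The Cramér–Rao bound based on the right logarithmic derivative (RLD) turns out to have a pointwise form, which constrains the Hessian of every log-probability. We show that, on this scale, it is the only constraint on the tail. The optimal exponent is therefore the value of a nonlinear Dirichlet problem on the region (Theorem 1). For the joint measurement of finitely many observables on a completely unknown state, we prove the result globally, for states of any rank and without any covariance assumption (Theorem 2).

The formula has consequences that the MSE does not reveal. For two incompatible parameters, normal laws are exponentially suboptimal for every convex region other than an ellipse (Theorem 3). The worst-case cost of estimating two Pauli expectations of a qubit is given by the torsion function of the square (Theorem 4). For simultaneous confidence intervals, the cost of incompatibility is controlled by the largest *pairwise* commutator, up to a logarithm of the number of observables (Theorem 5).

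Large deviations in quantum estimation were studied by Hayashi [8] for one parameter and by Keyl [9] for tomography. Meyer et al. [10] bounded the error exponent at fixed tolerance and found it for commuting one-parameter families. Work on shadow tomography and on Fisher information bounds [11–14] gives copy complexities, typically up to constant or logarithmic factors. Much of it also controls the dependence on the dimension, which we do not. To our knowledge, the exact exponent for incompatible parameters was known only for the ellipsoids of [1].

Several of our tools are borrowed. The measurement is a pointer model of Arthurs–Kelly type [15]. Related collective measurements with Gaussian ancillas or kernels appear in [4,16,17]. Our pointer state is non-Gaussian and is built by the Hörmander–Bombieri method [18], with a weight of the kind considered by Kiselman [19]. Plurisubharmonic envelopes are known to govern weighted Bergman kernels [20], and the pure-state version of our problem is related to time-frequency localization [21].

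The paper is organized as follows. Section 2 defines the exponent. Sections 3 and 4 develop the tools for the impossibility and the achievability parts. Section 5 treats the limiting distribution, and Section 6 treats global estimation. Section 7 contains the applications and Section 8 the conclusion.

*Remark on the notation.* A convex body is a compact convex set with nonempty interior. Throughout, $K\subset\mathbb R^k$ is a convex body with $0$ in its interior, and $\mathbb B$ is the closed unit ball. We write $\Gamma=A+iB$ for a positive semidefinite $k\times k$ matrix with real and imaginary parts $A$ and $B$. A bar denotes entrywise conjugation, $w\cdot O=\sum_jw_jO_j$, and "psh" means plurisubharmonic. Positive constants $c,C$ may change from line to line.

## 2. Limiting distributions and the RLD height of a region

### 2.1 Local asymptotic covariance

Let $\{\rho_\theta\}$ be a $C^1$ model on $\mathbb C^d$ with $\theta=(t,p)\in\mathbb R^{k+s}$ and $s\ge0$. We estimate $t\in\mathbb R^k$, and the other coordinates are nuisance parameters. At a point $\theta_0$, the symmetric logarithmic derivatives (SLDs) are defined by $\partial_l\rho=\frac12\{\rho_{\theta_0},L_l\}$, and their Fisher matrix is $J_{lm}=\operatorname{Re}\operatorname{Tr}\rho_{\theta_0}L_lL_m$. The model is *D-invariant* at $\theta_0$ if the real span of the $L_l$ is invariant under the map $\mathcal D$ defined by $\frac12\{\rho_{\theta_0},\mathcal D(X)\}=i[X,\rho_{\theta_0}]$.

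When $\rho_{\theta_0}$ and $J$ are invertible, put
$$O_j=\sum_l(J^{-1})_{jl}L_l,\qquad \Gamma_{ij}=\operatorname{Tr}\rho_{\theta_0}O_iO_j\qquad(i,j\le k).\tag{1}$$
Then $\operatorname{Tr}\rho_{\theta_0}O_j=0$, $\operatorname{Tr}(\partial_l\rho)O_j=\delta_{jl}$ and $\Gamma>0$. For a D-invariant model, $\Gamma$ is the upper-left $k\times k$ block of the inverse RLD Fisher matrix, up to a complex conjugation that depends on conventions [2].

**Condition 1 (Local asymptotic covariance [1]).** A sequence of POVMs with outcomes $\hat t\in\mathbb R^k$ is locally asymptotically covariant at $\theta_0$ if there is a probability distribution $\wp$ with the following property. For every $h\in\mathbb R^{k+s}$ and every Borel set $\mathsf B$, the probability of $\sqrt n(\hat t-t_0)\in\mathsf B$ under $\rho_{\theta_0+h/\sqrt n}^{\otimes n}$ converges to $\wp(\mathsf B-h_t)$. Here $h_t=(h_1,\dots,h_k)$. We call $\wp$ the *limiting distribution*.

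### 2.2 The RLD height

**Definition 1.** A real $C^2$ function $\psi$ is *$\Gamma$-admissible* if
$$I+\Gamma^{1/2}\,\nabla^2\psi(x)\,\Gamma^{1/2}\ge0\quad\text{for all }x.$$
A *$\Gamma$-bump* in a convex body $K$ is a $\Gamma$-admissible function in $C_c^\infty(\operatorname{int}K)$. The *RLD height* of $K$ is
$$E(K,\Gamma):=\sup\{\max\psi:\ \psi\text{ is a }\Gamma\text{-bump in }K\}.$$

For $\Gamma>0$, admissibility reads $\nabla^2\psi+\Gamma^{-1}\ge0$. This is an inequality between complex Hermitian matrices, and $\psi$ need not be concave.

**Lemma 1.**

(i) $E$ is increasing in $K$, and decreasing and lower semicontinuous in $\Gamma$. For invertible real $T$, $b\in\mathbb R^k$ and $a>0$,
$$E(TK+b,T\Gamma T^T)=E(K,\bar\Gamma)=aE(K,a\Gamma)=E(K,\Gamma).$$
In particular, $E(K+\delta\mathbb B,\Gamma)\le(1+C\delta)^2E(K,\Gamma)$.

(ii) Let $q\in C(K)\cap C^2(\operatorname{int}K)$ be nonnegative on $\partial K$, with $\lambda_{\min}(I+\Gamma^{1/2}\nabla^2q\,\Gamma^{1/2})\le0$ in $\operatorname{int}K$. Then $E(K,\Gamma)\le\max q$.

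(iii) Let $\psi$ be continuous on $\mathbb R^k$ and nonpositive outside $\operatorname{int}K$, and suppose that
$$\psi(x)\le\frac1{2\pi}\int_0^{2\pi}\psi\big(x+2\operatorname{Re}(e^{i\alpha}\Gamma w)\big)\,d\alpha+w^\dagger\Gamma w\tag{2}$$
for all $x\in\mathbb R^k$ and $w\in\mathbb C^k$. Then $\sup\psi\le E(K,\Gamma)$.

(iv) Inequality (2) holds for admissible functions on $\mathbb R^k$. It also holds for the positive part, extended by zero, of a continuous function on a convex body that is admissible in the interior and nonpositive on the boundary.

The proof is in Appendix A. By (ii)–(iv), $E(K,\Gamma)=\max q$ whenever $q$ is an admissible classical solution of
$$\det(I+\Gamma\,\nabla^2q)=0\ \text{ in }\operatorname{int}K,\qquad q=0\ \text{ on }\partial K.\tag{3}$$
Definition 1 is the Perron formulation of this problem and needs no regularity theory. For $k=2$ and $\Gamma>0$, the substitution $u=q+\frac12x^T\operatorname{Re}(\Gamma^{-1})x$ turns (3) into the Monge–Ampère equation
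$$\det\nabla^2u=\big(\operatorname{Im}(\Gamma^{-1})_{12}\big)^2 .$$
The right-hand side vanishes exactly when $B=0$, that is, when the two parameters are compatible.

## 3. A maximum principle for measurement statistics

For observables $O_1,\dots,O_k$ and a state $\rho$, define
$$o(\rho)=(\operatorname{Tr}\rho O_j)_j,\qquad \tilde O=O-o(\rho),\qquad(\Gamma_\rho)_{ij}=\operatorname{Tr}\rho\,\tilde O_i\tilde O_j .$$
Fix $\rho$ with $\Gamma=\Gamma_\rho>0$. For $z\in\mathbb C^k$, put $w=\frac12\Gamma^{-1}z$ and $g=e^{\epsilon w\cdot\tilde O}$. We use the RLD exponential family $\rho_{\epsilon,z}=g\rho g^\dagger/\operatorname{Tr}g\rho g^\dagger$ (cf. [22]). Taylor expansion gives, locally uniformly in $z$,
$$\begin{aligned}\epsilon^{-2}\ln\operatorname{Tr}g\rho g^\dagger&=w^\dagger\Gamma w+\operatorname{Re}w^TAw+O(\epsilon),\\ \rho_{\epsilon,z}&=\rho+\epsilon\big((w\cdot\tilde O)\rho+\rho(\bar w\cdot\tilde O)\big)+O(\epsilon^2),\\ o(\rho_{\epsilon,z})&=o(\rho)+\epsilon\operatorname{Re}z+O(\epsilon^2).\end{aligned}\tag{4}$$

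We use two standard facts [23]. First, the logarithm of the norm of a vector-valued entire function is psh. Second, for psh functions that are locally uniformly bounded above, the upper semicontinuous regularization of a supremum, or of a sequential limit superior, is psh. In both statements we allow the constant $-\infty$.

**Lemma 2.** Consider a sequence of triples $(n,\epsilon,M)$ with $\epsilon\to0$, where $0\le M\le I$ acts on $n$ copies. Put
$$F(z)=\limsup\frac1{n\epsilon^2}\ln\operatorname{Tr}M\rho_{\epsilon,z}^{\otimes n}.$$
Let $K'$ be a convex body and $r>0$. If $F(z)\le-r$ whenever $\operatorname{Re}z\notin K'$, then $r+F(0)\le E(K',\Gamma)$.

*Proof.* The function
$$z\mapsto\ln\operatorname{Tr}M(g\rho g^\dagger)^{\otimes n}=\ln\big\|M^{1/2}(g\sqrt\rho)^{\otimes n}\big\|_2^2$$
is psh. Divide it by $n\epsilon^2$ and use (4). The term $\operatorname{Re}w^TAw$ is pluriharmonic. Hence the regularization $F^*\le0$ of $F$ has the property that $F^*+Q$ is psh, where $Q(z)=w^\dagger\Gamma w=\frac14z^\dagger\Gamma^{-1}z$.

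For real $y$, the difference $Q(z+iy)-Q(z)$ is affine in $z$. So $F^*(z+iy)+Q(z)$ is also psh. Let $\psi$ be the regularization of
$$\max\Big\{0,\ r+\sup_{y\in\mathbb R^k}F^*(z+iy)\Big\}.$$
Then $\psi+Q$ is psh, $0\le\psi\le r$ and $\psi(0)\ge r+F(0)$. Moreover, $\psi$ depends only on $\operatorname{Re}z$ and vanishes for $\operatorname{Re}z\notin K'$.

Convolve $\psi$ with a smooth radial probability density supported in the ball of radius $\delta$ in $\mathbb C^k$. The result $\psi_\delta$ is a smooth function of $\operatorname{Re}z$, and $\psi_\delta+Q$ is psh. The Levi matrix of $\psi_\delta+Q$ is $\frac14(\nabla^2\psi_\delta+\Gamma^{-1})$, so $\psi_\delta$ is a $\Gamma$-bump in $K'+2\delta\mathbb B$. The sub-mean value inequality for $\psi+Q$ gives $\psi_\delta(0)\ge\psi(0)-C\delta^2$. Now let $\delta\to0$ and use Lemma 1(i). ∎

## 4. Pointer measurements and their Gaussian approximation

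### 4.1 Definition

Put $N=n\epsilon^2$. For Hilbert-space-valued functions on $\mathbb R^k$, let $\mathcal F$ be the unitary Fourier transform
$$\mathcal F[v](x)=(N/2\pi)^{k/2}\int e^{iNp\cdot x}v(p)\,dp.$$
A *pointer state* is a unit vector $\varphi\in L^2(\mathbb R^k)$ that also belongs to $L^1$. It defines the operators
$$S(x)=\mathcal F\big[\varphi(p)\,(e^{-i\epsilon p\cdot O})^{\otimes n}\big](x).$$
By Plancherel's theorem, $S(x)^\dagger S(x)\,dx$ is a POVM. We use $\epsilon x$ as the estimate of $o(\rho)$.

The rescaled error $y=x-o(\rho)/\epsilon$ has a distribution $P_{n,\rho}$ with density $\|\mathcal F[\varphi V](y)\|^2$. Here $V(p)=(e^{-i\epsilon p\cdot\tilde O}\sqrt\rho)^{\otimes n}$, regarded as a Hilbert–Schmidt vector. Uniformly in $\rho$ and for bounded $p,q\in\mathbb C^k$,
$$\langle V(q),V(p)\rangle=\exp\Big(N\big[q^\dagger\Gamma_\rho p-\tfrac12\bar q^TA_\rho\bar q-\tfrac12p^TA_\rho p+O(\epsilon)\big]\Big).\tag{5}$$

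The Gaussian counterpart is defined for any $\Gamma>0$. Let $Z\in\mathbb C^k$ be a random vector with density proportional to $\exp(-NZ^\dagger\bar\Gamma^{-1}Z)$, and put $G(p)=e^{iNp\cdot Z-Np^TAp/2}$. As elements of $L^2(Z)$, these vectors satisfy (5) with $\Gamma$ in place of $\Gamma_\rho$ and without the error term. Let $P_\Gamma$ be the distribution with density
$$\|\mathcal F[\varphi G](y)\|^2=\mathbb E\,|H(y+Z)|^2,\tag{6}$$
where $H$ is the entire function
$$H(\zeta)=(N/2\pi)^{k/2}\int\varphi(p)\,e^{iNp\cdot\zeta-Np^TAp/2}\,dp.\tag{7}$$

### 4.2 An optimal pointer state

Every bump can be realized by a pointer state in the Gaussian model.

**Lemma 3.** Let $\Gamma>0$ and $r<E(K,\Gamma)$. There is $\eta>0$ such that, for every large $N$, some pointer state satisfies
$$P_\Gamma(\mathbb R^k\setminus K)\le e^{-Nr},\qquad\int|\varphi(p)|^2e^{\eta N|Ap|}\,dp\le e^N.$$

The proof is in Appendix B.

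### 4.3 Comparison at exponential accuracy

The polynomial error terms of local asymptotic normality cannot control exponentially small probabilities when $N$ grows with $n$. We use a one-sided comparison with a multiplicative error instead. Write $|p|_\Gamma^2=p^\dagger\Gamma p$.

**Lemma 4.** Fix the observables $O_j$. Let $\Gamma_*\ge0$, $a>0$ and $\Gamma=\Gamma_*+aI$, and let $L\ge1$ and $0<\gamma<1$. There is a neighbourhood $\mathcal U$ of $\Gamma_*$ with the following property. For all small $\epsilon$ and large $N$, every state with $\Gamma_\rho\in\mathcal U$, every pointer state and every Borel set $\mathsf B$ satisfy
$$\sqrt{P_{n,\rho}(\mathsf B)}\le e^{\gamma N}\Big(\sqrt{P_\Gamma(\mathsf B)}+2\big\|\varphi\,1_{|p|_\Gamma>L}\big\|_2\Big)+e^{-L^2N}.$$

The proof is in Appendix C. Combining the two lemmas gives the following result.

**Proposition 1.** Fix the observables $O_j$. Let $\Gamma_*\ge0$ and $0<r<E(K,\Gamma_*)$. There are a neighbourhood $\mathcal U$ of $\Gamma_*$ and constants $\epsilon_0,N_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $N\ge N_0$, one pointer state achieves $P_{n,\rho}(\mathbb R^k\setminus K)\le e^{-Nr}$ for all $\rho$ with $\Gamma_\rho\in\mathcal U$.

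*Proof.* By lower semicontinuity, choose $a>0$ and $r'$ with $r<r'<E(K,\Gamma)$, where $\Gamma=\Gamma_*+aI$. Take $\varphi$ from Lemma 3, applied with $r'$. Markov's inequality gives
$$\|\varphi1_{|p|_\Gamma>L}\|_2^2\le e^{N-c\eta LN}.$$
This is at most $e^{-Nr'}$ for a fixed large $L$ with $L^2\ge r'$. Apply Lemma 4 with $\gamma<(r'-r)/2$. It gives
$$\sqrt{P_{n,\rho}(\mathbb R^k\setminus K)}\le3e^{\gamma N-Nr'/2}+e^{-Nr'},$$
which is at most $e^{-Nr/2}$ for large $N$. ∎

## 5. Tail exponent of the limiting distribution

**Theorem 1 (Optimal tail exponent for D-invariant models).** Consider a finite-dimensional $C^1$ model that is D-invariant at $\theta_0$, with $\rho_{\theta_0}$ and $J$ invertible. Let $\Gamma$ be given by (1). Let $\tau(R)$ be the infimum of $\wp(\mathbb R^k\setminus RK)$ over all sequences of measurements that are locally asymptotically covariant at $\theta_0$. Then
$$\lim_{R\to\infty}-R^{-2}\ln\tau(R)=E(K,\Gamma).$$
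Moreover, $\tau(R)\ge cR^{-2k}e^{-R^2E(K,\Gamma)}$ for all $R\ge1$.

The spectrum of $\rho_{\theta_0}$ may be degenerate. The measurement is allowed to depend on $\theta_0$, $K$ and $R$.

*Proof.* Put $\rho=\rho_{\theta_0}$ and $\epsilon=R/\sqrt n$, so that $N=R^2$.

*Impossibility part.* Let $\{M_n\}$ have limiting distribution $\wp$, and put $\tau=\wp(\mathbb R^k\setminus RK)$. We may assume that $\tau\le1/2$. Partition $K$ into at most $CR^{2k}$ Borel sets of diameter at most $\delta=R^{-2}$. One of them, $\mathsf C$, satisfies $\wp(R\mathsf C)\ge cR^{-2k}$. Choose $x_0\in\mathsf C$ and put $M=M_n(t_0+\epsilon\mathsf C)$.

Fix $z\in\mathbb C^k$. The first-order term of $\rho_{\epsilon,z}$ in (4) equals $\frac\epsilon2\{\rho,X\}$, where
$$X=2\operatorname{Re}w\cdot O+\mathcal D(\operatorname{Im}w\cdot O).$$
By D-invariance, $X=\sum_lh_lL_l$ for a real vector $h$. Taking expectations of the $O_j$ shows that $h_t=\operatorname{Re}z$.

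Thus $\|\rho_{\epsilon,z}-\rho_{\theta_0+\epsilon h}\|=o(n^{-1/2})$. Since $\rho$ is invertible, the fidelity of these two states is $1-o(1/n)$. The trace distance of their $n$-th tensor powers therefore tends to zero, and Condition 1 gives
$$\operatorname{Tr}M\rho_{\epsilon,z}^{\otimes n}\longrightarrow\wp\big(R(\mathsf C-\operatorname{Re}z)\big).$$

If $\operatorname{Re}z\notin K':=x_0-(K+\delta\mathbb B)$, then $\mathsf C-\operatorname{Re}z$ is disjoint from $K$, and the limit is at most $\tau$. Lemmas 2 and 1(i) now give
$$R^{-2}\ln(1/\tau)+R^{-2}\ln(cR^{-2k})\le E(K',\Gamma)\le(1+CR^{-2})^2E(K,\Gamma).$$
This is the stated lower bound on $\tau(R)$.

*Achievability part.* Let $r<E(K,\Gamma)$ and let $R$ be large. Use the pointer state of Lemma 3 with the observables (1), and output $\hat t=t_0+\epsilon x$. Then $\sqrt n(\hat t-t_0)=Rx$.

For $\rho_n=\rho_{\theta_0+h/\sqrt n}$ we have $o(\rho_n)/\epsilon\to h_t/R$ and $\Gamma_{\rho_n}\to\Gamma$. By (5), for real $p$ and $q$, the inner product $\langle V(q),V(p)\rangle$ converges to $\langle G(q),G(p)\rangle$. Its modulus is at most 1. Since $\varphi\in L^1$, dominated convergence shows that the density of $x$ converges pointwise to the density (6) shifted by $h_t/R$.

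By Scheffé's lemma, the distributions converge in total variation. Hence Condition 1 holds with $\wp(\mathsf B)=P_\Gamma(\mathsf B/R)$, and $\wp(\mathbb R^k\setminus RK)\le e^{-R^2r}$. ∎

## 6. Extension to global estimation

Theorem 1 takes the limit $n\to\infty$ first and uses a known reference point. We now remove both restrictions for the joint measurement of observables, the setting of [1, Section 7.3]. Fix observables on $\mathbb C^d$ such that $I,O_1,\dots,O_k$ are linearly independent. The state is completely unknown. For a POVM on $n$ copies with outcome $\hat o$, put
$$\operatorname{err}(\rho)=\operatorname{Prob}\{\hat o-o(\rho)\notin\epsilon K\}.$$

**Theorem 2 (Global optimality).** Let $r$ be a continuous real function on the set of states.

(a) Suppose that $r(\rho)<E(K,\Gamma_\rho)$ for every $\rho$. Whenever $\epsilon$ is small enough and $n\epsilon^2$ is large enough, there is a POVM such that
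$$\operatorname{err}(\rho)\le e^{-n\epsilon^2r(\rho)}\tag{8}$$
for all states $\rho$.

(b) Suppose that, along a sequence with $\epsilon\to0$ and $n\epsilon^2\to\infty$, there are POVMs satisfying (8) for all $\rho$ in a relatively open set $\mathcal O$. Then $r(\rho)\le E(K,\Gamma_\rho)$ on $\mathcal O$.

*Proof.*

*Impossibility part.* First let $\rho\in\mathcal O$ be invertible, so that $\Gamma_\rho>0$. We may assume that $r(\rho)>0$. Fix $0<r_0<r(\rho)$ and $\delta>0$, and partition $K$ into finitely many Borel sets of diameter at most $\delta$. Along a subsequence, there is one set $\mathsf C$ for which the event $\hat o\in o(\rho)+\epsilon\mathsf C$ has probability at least $c$ under $\rho$. Let $M$ be the effect of this event, and choose $x_0\in\mathsf C$. In Lemma 2 we then have $F(0)=0$.

Suppose that $\operatorname{Re}z\notin x_0-(K+2\delta\mathbb B)$. By (4), for small $\epsilon$ the event is an error under $\rho_{\epsilon,z}$. This state eventually lies in $\mathcal O$ and satisfies $r(\rho_{\epsilon,z})>r_0$. Hence $F(z)\le-r_0$, and Lemma 2 gives $r_0\le E(K+2\delta\mathbb B,\Gamma_\rho)$. Let $\delta\to0$ and $r_0\to r(\rho)$.

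For a singular $\rho\in\mathcal O$, put $\rho_a=(1-a)\rho+aI/d$. The identity
$$w^\dagger\Gamma_\rho w=\min_{b\in\mathbb C}\operatorname{Tr}\rho\,(w\cdot O-b)^\dagger(w\cdot O-b)$$
shows that $\Gamma_{\rho_a}\ge(1-a)\Gamma_\rho$. For small $a>0$ we therefore have $r(\rho_a)\le E(K,\Gamma_\rho)/(1-a)$. Let $a\to0$.

*Achievability part.* For each state $\sigma$, choose $r_\sigma$ with $\max\{r(\sigma),0\}<r_\sigma<E(K,\Gamma_\sigma)$. Choose a radius $b_\sigma>0$ such that two properties hold on the closed ball of radius $2b_\sigma$ about $\sigma$. First, $r<r_\sigma$. Second, $\Gamma_\rho$ lies in the neighbourhood that Proposition 1 provides for $(\Gamma_\sigma,r_\sigma)$.

Finitely many of the open balls of radius $b_\sigma$ cover the state space. Let $b$ be the smallest of their radii. By compactness, there is $\gamma>0$ such that $r\le(1-3\gamma)r_\sigma$ on each of the corresponding doubled balls. The protocol has two steps.

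* *Localization.* Use $\lceil\gamma n\rceil$ copies to estimate the coefficients of $\rho$ in an operator basis, and project the result onto the state space. By Hoeffding's inequality, the resulting state $\hat\rho$ is within $b$ of $\rho$, except with probability $Ce^{-cn}$.
* *Local estimation.* Choose a ball of the cover that contains $\hat\rho$. Apply its pointer measurement to the remaining copies.

If the localization succeeds, $\rho$ lies in the chosen doubled ball. For large $n$, the second step then fails with probability at most
$$e^{-(1-2\gamma)n\epsilon^2r_\sigma}\le e^{-\gamma n\epsilon^2r_\sigma}\,e^{-n\epsilon^2r(\rho)}.$$
Adding $Ce^{-cn}$ gives (8) when $\epsilon$ is small and $n\epsilon^2$ is large. ∎

Let $n(\epsilon,\delta)$ be the least number of copies for which some POVM has $\operatorname{err}(\rho)\le\delta$ for all $\rho$.

**Corollary 1.** Put $E_*=\min_\rho E(K,\Gamma_\rho)$. As $\epsilon\to0$ and $\delta\to0$, at arbitrary relative rates,
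$$n(\epsilon,\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{E_*\,\epsilon^2}.$$

*Proof.* The minimum exists by lower semicontinuity, and it is positive and finite. For the upper bound, apply part (a) with a constant $r<E_*$ and $n=\lceil\ln(1/\delta)/(r\epsilon^2)\rceil$. For the lower bound, apply part (b) with a constant $r>E_*$ and $n=\lfloor\ln(1/\delta)/(r\epsilon^2)\rfloor$, noting that extra copies can be discarded. ∎

## 7. Applications

### 7.1 Ellipsoids and normal limiting distributions

In the setting of Theorem 1, a normal limiting distribution has covariance $V\ge\Gamma$. This is the RLD bound [1, Theorems 6 and 8], applied after centring the estimate. Conversely, every real $V>\Gamma$ occurs [2,4]. A normal law assigns to the complement of a convex body at least the mass of its nearest supporting half-space. The best exponent available to normal laws is therefore
$$E_{\rm N}(K,\Gamma)=\sup\Big\{r:\ \{x:(x-\mu)^TV^{-1}(x-\mu)\le2r\}\subset K\Big\},$$
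where the supremum also runs over $\mu\in\mathbb R^k$ and real $V>0$ with $V\ge\Gamma$. We use the same definition when $\Gamma$ is singular.

**Proposition 2.** Let $\Gamma\ne0$.

(i) If $K=\{x:x^TWx\le1\}$ with $W>0$, then
$$E(K,\Gamma)=E_{\rm N}(K,\Gamma)=\frac1{2\|W^{1/2}\Gamma W^{1/2}\|}.$$

(ii) For every $K$, $E_{\rm N}(K,\Gamma)$ is the supremum of the RLD heights of the ellipsoids contained in $K$. In particular, $E_{\rm N}\le E$.

(iii) Let $K=-K$, with support function $h_K$, and put $E_{\rm S}=\inf_{\xi\neq0}h_K(\xi)^2/(2\xi^TA\xi)$. Then $\frac12E_{\rm S}\le E_{\rm N}\le E\le E_{\rm S}$.

*Proof.* Put $\lambda=\|W^{1/2}\Gamma W^{1/2}\|$. The function $(1-x^TWx)/(2\lambda)$ is an admissible solution of (3), so $E=1/(2\lambda)$. For $W=V^{-1}/(2r)$, the inequality $V\ge\Gamma$ is equivalent to $r\le1/(2\lambda)$. This proves (i) and (ii).

For (iii), apply Lemma 1(ii) to $q(x)=\big(h_K(\xi)^2-(\xi\cdot x)^2\big)/(2\xi^TA\xi)$. This gives $E\le E_{\rm S}$. For the lower bound, take $V=2A+aI$ and let $a\to0$. This choice is allowed because $2A-\Gamma=\bar\Gamma\ge0$. ∎

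Part (i) gives the exponent of every ellipsoid, without the commutation condition of [1]. The quantity $E_{\rm S}$ is the exponent that the SLD Fisher information alone would suggest. Part (iii) is thus a tail analogue of the factor 2 between the Holevo and SLD bounds [24].

### 7.2 Two incompatible parameters

**Theorem 3 (Only ellipses allow normal optimality).** Let $k=2$ and $B\ne0$. Then $E(K,\Gamma)=E_{\rm N}(K,\Gamma)$ if and only if $K$ is an ellipse.

*Proof.* The "if" part is Proposition 2(i). Suppose that $K$ is not an ellipse.

*Step 1: Normalization.* Since $B\ne0$, we have $A>0$. By compactness, a nondegenerate ellipse in $K$ attains the supremum in Proposition 2(ii). After an affine change of variables, this ellipse is $\mathbb B$. Then $E_{\rm N}=1/(2\lambda)$, where $\lambda=\|\Gamma\|$. The contact set $\mathsf T=\partial\mathbb B\cap\partial K$ is a proper closed subset of the circle.

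Because $\Gamma$ is not real, its second eigenvalue $\lambda'$ is smaller than $\lambda$. For the same reason, its top unit eigenvector $v$ is not a multiple of a real vector. Hence $\operatorname{Re}(vv^\dagger)>0$, and the operator $h\mapsto v^\dagger(\nabla^2h)v$ is the Laplacian in suitable linear coordinates.

*Step 2: A perturbation.* Solve the Dirichlet problem for this operator on $\mathbb B$. Choose continuous boundary data that equal $-1$ on $\mathsf T$ and are so large on an arc outside $\mathsf T$ that the solution is positive at $0$. By dilation and Runge's theorem, the solution is a uniform limit on $\mathbb B$ of polynomial solutions. We obtain a real polynomial $h$ with
$$v^\dagger(\nabla^2h)v=0,\qquad h(0)>0,\qquad h<0\ \text{on }\mathsf T.$$
Put $q_a=(1-Ca^2)(1-|x|^2)/(2\lambda)+ah$ on the convex body $K_1=K\cap2\mathbb B$. In the eigenbasis of $\Gamma$,
$$I+\Gamma^{1/2}\nabla^2q_a\,\Gamma^{1/2}=\begin{pmatrix}Ca^2&O(a)\\O(a)&1-\lambda'/\lambda+O(a)\end{pmatrix},$$
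where the off-diagonal entries do not depend on $C$. Thus $q_a$ is admissible for a fixed large $C$ and all small $a>0$.

*Step 3: Boundary values.* On $\partial K_1$ we have $|x|\ge1$. Near $\mathsf T$, both terms of $q_a$ are nonpositive. On the rest of $\partial K_1$, the first term is bounded above by a negative constant. So $q_a\le0$ on $\partial K_1$ for small $a$. Lemma 1(iii) and (iv) give
$$E(K,\Gamma)\ge q_a(0)=\frac1{2\lambda}+ah(0)-O(a^2)>E_{\rm N}(K,\Gamma).\qquad∎$$

### 7.3 Joint measurement of two qubit observables

Let $T$ be the torsion function of the square $K=[-1,1]^2$, defined by $\Delta T=-1$ in the interior and $T=0$ elsewhere. Its maximum is the classical constant
$$T(0)=\frac12-\frac{16}{\pi^3}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3\cosh\big((2j+1)\pi/2\big)}=0.29468\ldots$$

**Theorem 4.** For a qubit with $O=(\sigma_x,\sigma_y)$ and $K=[-1,1]^2$, we have $E_*=T(0)$, while $\min_\rho E_{\rm N}(K,\Gamma_\rho)=1/4$. Consequently, as $\epsilon,\delta\to0$,
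$$n(\epsilon,\delta)=(3.3934\ldots+o(1))\,\epsilon^{-2}\ln(1/\delta).$$

*Proof.* Put $v=(1,-i)^T$, $\Gamma_1=vv^\dagger$ and $\Gamma_a=a\Gamma_1+(1-a)I$. A state with $|\operatorname{Tr}\rho\sigma_z|=a$ satisfies $\Gamma_\rho\le\Gamma_a$ or $\Gamma_\rho\le\bar\Gamma_a$. The state $|0\rangle$ has $\Gamma_\rho=\Gamma_1$.

For $\Gamma_1$, admissibility means $\Delta\psi\ge-1$. So $T$ solves (3), and $E(K,\Gamma_1)=T(0)$. Also $E(K,\Gamma_0)\ge1/2$, by the inscribed disc. It remains to prove that $E(K,\Gamma_a)\ge T(0)$ for $0<a<1$. Define
$$\psi(x)=\max_{y\in\mathbb R^2}\Big[T(y/\sqrt a)-\frac{|x-y|^2}{2(1-a)}\Big].$$
This function is continuous, and $\psi(0)\ge T(0)$.

The function $T(\cdot/\sqrt a)$ satisfies (2) for $a\Gamma_1$, and $-|\cdot|^2/(2(1-a))$ satisfies (2) for $(1-a)I$. Let $y$ be a maximizer at $x$. At the point $x+2\operatorname{Re}(e^{i\alpha}\Gamma_aw)$, use the trial value $y+2\operatorname{Re}(e^{i\alpha}a\Gamma_1w)$. Adding the two inequalities shows that $\psi$ satisfies (2) for $\Gamma_a$.

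The maximum principle gives $T(y)\le\frac12(1-y_j^2)_+$ for $j=1,2$. By Cauchy–Schwarz,
$$\frac{y_j^2}a+\frac{(x_j-y_j)^2}{1-a}\ge x_j^2.$$
Hence $\psi(x)\le0$ whenever $|x_j|\ge1$, and Lemma 1(iii) applies.

Finally, $V=2I\ge\Gamma_\rho$ gives $E_{\rm N}\ge1/4$ at every state. At $|0\rangle$, the inequality $V\ge\Gamma_1$ forces $\operatorname{tr}V=v^\dagger Vv\ge4$. Then some $V_{jj}\ge2$, and so $E_{\rm N}\le1/4$. ∎

Dividing the copies equally between the two observables also gives the constant 4. The worst-case improvement in Theorem 4 is therefore entirely due to non-normal statistics.

### 7.4 Simultaneous confidence intervals

**Theorem 5.** Let $k\ge3$, $K=[-1,1]^k$ and $\Gamma\ne0$. Then
$$\max_jA_{jj}\ \le\ \frac1{2E(K,\Gamma)}\ \le\ \max_jA_{jj}+6\ln k\,\max_{i,j}|B_{ij}|.$$
Moreover, along a sequence of dimensions $k\to\infty$, there are matrices $\Gamma$ for which $E/E_{\rm N}\to2$.

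For $\Gamma=\Gamma_\rho$, $A_{jj}$ is the variance of $O_j$, and $|B_{ij}|=\frac12|\operatorname{Tr}\rho[O_i,O_j]|$. So if the expected commutators are small compared with the largest variance divided by $\ln k$, estimating all the observables costs about as much, at high confidence, as estimating the hardest one.

*Proof.* The first inequality follows from Proposition 2(iii) with $\xi=e_j$.

For the second, put $\beta=\max|B_{ij}|$ and $\kappa=6\beta\ln k$. Let $p\in(1,2)$ be the exponent conjugate to $2\ln k$, and define
$$\Lambda(\xi)=\tfrac12\xi^TA\xi+\tfrac\kappa2\|\xi\|_p^2.$$
The Ball–Carlen–Lieb inequality [25] states that
$$\|\xi+a\|_p^2+\|\xi-a\|_p^2\ge2\|\xi\|_p^2+2(p-1)\|a\|_p^2.$$
Hölder's inequality gives $\|a\|_1^2\le e\|a\|_p^2$, and our choice of $\kappa$ gives $\kappa(p-1)\ge e\beta$.

Let $\Lambda_\delta$ be an even mollification of $\Lambda$ at scale $\delta$, plus $\delta|\xi|^2$. For real $a$, it follows that $a^T(\nabla^2\Lambda_\delta-A)a\ge\beta\|a\|_1^2$. For $z=a+ib$,
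$$z^\dagger(iB)z=-2a^TBb\le\beta\big(\|a\|_1^2+\|b\|_1^2\big).$$
Therefore $\nabla^2\Lambda_\delta\ge\Gamma$.

The Legendre transform $\Lambda_\delta^\star$ has Hessian $(\nabla^2\Lambda_\delta)^{-1}$. Hence $\psi=r-\Lambda_\delta(0)-\Lambda_\delta^\star$ is $\Gamma$-admissible, and $\psi(0)=r$. Put $m=\max_jA_{jj}+\kappa$. If $|x_j|\ge1$, testing the Legendre transform at $\xi=\pm e_j/m$ gives $\psi(x)\le r-1/(2m)+o(1)$, uniformly in $x$ as $\delta\to0$. By Lemma 1(iii), $E\ge r$ for every $r<1/(2m)$.

For the last claim, let $k=2\ell$ with $\ell$ a power of 2. Let $\mathsf H$ be an orthogonal matrix with entries $\pm\ell^{-1/2}$, and take
$$A=I,\qquad B=\begin{pmatrix}0&\mathsf H\\-\mathsf H^T&0\end{pmatrix}.$$
Then $\Gamma=2\Pi$, where $\Pi$ is a projection with $\Pi+\bar\Pi=I$. Every real $V\ge\Gamma$ satisfies $\operatorname{tr}V=2\operatorname{tr}V\Pi\ge2k$. So some $V_{jj}\ge2$, and $E_{\rm N}=1/4$. On the other hand, $\beta=\ell^{-1/2}$, and the two inequalities just proved give $E\to1/2$. ∎

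These matrices are physical. Let $v_1,\dots,v_k\perp|0\rangle$ have Gram matrix $\Gamma$. Then the observables $O_j=|0\rangle\langle v_j|+|v_j\rangle\langle0|$ have $\Gamma_\rho=\Gamma$ in the state $|0\rangle$.

## 8. Conclusion

We determined the optimal tail exponent for every convex error region, both for limiting distributions in D-invariant models at full-rank states and for the global joint measurement of observables. The table compares these results with earlier ones.

| Topic | This work | Earlier work |
|---|---|---|
| Tail of the limiting distribution | Exact exponent for every convex body | Exact tail for ellipsoids obeying a commutation condition [1] |
| Optimal law | Not normal for two incompatible parameters, unless the region is an ellipse | Normal, for the MSE and for those ellipsoids [1] |
| Copies needed for expectation values | Exact leading constant for fixed observables, as $\epsilon,\delta\to0$ | Bounds up to constant or logarithmic factors [11–14] |

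The results have three limitations. They concern the exponential order of the tail, not its prefactor. The thresholds in Theorem 2 depend on the observables and the dimension, and we have not estimated them. Finally, the impossibility part of Theorem 1 uses D-invariance to keep the family $\rho_{\epsilon,z}$ tangent to the model, so we make no optimality claim for other models.

## Appendix A. Proof of Lemma 1

(i) Admissibility is equivalent to $\Gamma+\Gamma\nabla^2\psi\,\Gamma\ge0$. The three identities follow from this by a change of variables, by conjugation and by scaling $\psi$. The bound for $K+\delta\mathbb B$ follows from $K+\delta\mathbb B\subset(1+C\delta)K$.

Monotonicity in $K$ is immediate. If $\Gamma\le\Gamma'$, then $\Gamma^{1/2}=\Gamma'^{1/2}Y$ for a contraction $Y$, so every $\Gamma'$-admissible function is $\Gamma$-admissible. If $\psi$ is a $\Gamma$-bump and $0<\vartheta<1$, then $\vartheta\psi$ is a $\Gamma'$-bump for all $\Gamma'$ near $\Gamma$. This proves lower semicontinuity.

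(ii) Let $\psi$ be a bump and $0<\vartheta<1$. A positive maximum of $\vartheta\psi-q$ would be attained at an interior point, where $\nabla^2q\ge\vartheta\nabla^2\psi$. At that point $I+\Gamma^{1/2}\nabla^2q\,\Gamma^{1/2}\ge(1-\vartheta)I$, contrary to the hypothesis. Hence $\vartheta\psi\le q$, and we let $\vartheta\to1$.

(iv) Inequality (2) says that all the functions
$$\zeta\mapsto\psi\big(x+2\operatorname{Re}(\zeta\Gamma w)\big)+|\zeta|^2w^\dagger\Gamma w$$
are subharmonic on $\mathbb C$. It therefore suffices to check it for small $w$ at each point. For $\psi\in C^2$, the Laplacian of this function is $4w^\dagger(\Gamma\nabla^2\psi\,\Gamma+\Gamma)w$, so (2) is equivalent to admissibility. For a positive part extended by zero, the local inequality follows from admissibility where the function is positive, and it is trivial where the function vanishes.

(iii) Inequality (2) is preserved by taking the positive part, by the rescaling $\psi\mapsto\vartheta^2\psi(\cdot/\vartheta)$, and by mollification. Applying these operations with $\vartheta<1$ produces $\Gamma$-bumps in $K$ whose maxima approach $\sup\psi_+$. ∎

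## Appendix B. Proof of Lemma 3

We use two published results.

* *Hörmander's estimate* [18, Theorem 4.4.2]. Let $\omega$ be psh on $\mathbb C^k$, and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\omega}<\infty$. Then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\omega}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\omega}$.
* *The Segal–Bargmann theorem* [26]. The map (7) is a bijection from $L^2(\mathbb R^k)$ onto the entire functions with $\int|H|^2e^{-NQ_0}<\infty$, where $Q_0(\zeta)=(\operatorname{Im}\zeta)^TA^{-1}\operatorname{Im}\zeta$.

**Step 1: A psh weight.** Multiply a nearly optimal bump by a constant slightly smaller than 1. We obtain a bump $\psi$ with $\nabla^2\psi+\Gamma^{-1}\ge cI$ and maximum $m=\psi(x_0)>r$. Put $\Xi=\bar\Gamma^{-1}$ and $Q(\zeta)=\zeta^\dagger\Xi\zeta$, and define
$$u(\zeta)=\min_{x\in\mathbb R^k}\big[\psi(x)+Q(\zeta-x)\big].$$
The real function $g=\psi+Q$ on $\mathbb R^k$ has Hessian
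$$\nabla^2g=\nabla^2\psi+\Gamma^{-1}+\Xi\ge\Xi+cI.$$
So $g$ is strongly convex. Its Legendre transform $g^\star$ is smooth and satisfies $\nabla^2g^\star\le(\Xi+cI)^{-1}$.

Since $u(\zeta)=Q(\zeta)-g^\star(2\operatorname{Re}\Xi\zeta)$, the Levi form of $u$ in a direction $v$ is at least
$$v^\dagger\big(\Xi-\Xi(\Xi+cI)^{-1}\Xi\big)v\ge c'|v|^2,\qquad c'>0.$$
The convex function $x\mapsto\psi(x)+Q(x_0-x)$ is stationary at $x_0$, so $u(x_0)=m$. The imaginary part of $Z$ has covariance $A/(2N)$, which shows that $\min_xQ(\zeta-x)=Q_0(\zeta)$. Hence
$$u\le Q_0+m.\tag{9}$$

**Step 2: An entire function.** Fix $0<\gamma<\min\{\frac12,m-r\}$. For small $\eta>0$, the function $u_\eta=u-2\eta\sqrt{1+|\zeta|^2}$ is psh, and it is at least $m-\gamma$ on a small ball about $x_0$. Let $\chi$ be a smooth cutoff supported in this ball and equal to 1 near $x_0$.

Apply Hörmander's estimate with $f=\bar\partial\chi$ and $\omega=Nu_\eta+2k\ln|\zeta-x_0|$. The function $H=\chi-v$ is entire. Since $|\zeta-x_0|^{-2k}$ is not locally integrable, we have $v(x_0)=0$, and so $H(x_0)=1$. The estimate also gives
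$$\int|H|^2e^{-Nu_\eta}(1+|\zeta|^2)^{-k-2}\le Ce^{-N(m-\gamma)}.$$
For large $N$, half of the extra term in $u_\eta$ absorbs the polynomial factor. Thus
$$\int|H|^2e^{-Nu+\eta N|\zeta|}\le Ce^{-N(m-\gamma)}.\tag{10}$$
By (9), it follows that
$$\int|H|^2e^{-NQ_0+\eta N|\zeta|}\le Ce^{\gamma N}.\tag{11}$$

**Step 3: The pointer state.** By (11), $H$ is the transform (7) of some $\varphi\in L^2$, which is not yet normalized. For $y\in\mathbb R^k$, Plancherel's theorem gives
$$e^{-Ny^TA^{-1}y}\int|H(x+iy)|^2dx=\int|\varphi(p)|^2e^{-N(y+Ap)^TA^{-1}(y+Ap)}dp.\tag{12}$$
Integrating over $y$ yields $\|\varphi\|_2^2=cN^{k/2}\int|H|^2e^{-NQ_0}$. The sub-mean value inequality for $|H|^2$ on the ball of radius $N^{-1/2}$ about $x_0$ then gives $\|\varphi\|_2^2\ge cN^{-k/2}$. Normalizing $\varphi$ therefore costs at most a polynomial factor in $N$.

Next, multiply (12) by $e^{\eta N|y|}$ and integrate over $y$. Jensen's inequality and (11) give
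$$\int|\varphi|^2e^{\eta N|Ap|}dp\le CN^{k/2}e^{\gamma N}.$$
This proves the second claim of the lemma after normalization. It also shows that $\varphi\in L^1$.

**Step 4: The tail.** For $y\notin K$ we have $\psi(y)=0$, and hence $Q(\zeta-y)\ge u(\zeta)$. Together with (9), this gives
$$\int_{y\notin K}e^{-NQ(\zeta-y)}dy\le e^{-(N-1)u(\zeta)}\int e^{-Q(\zeta-y)}dy=Ce^{-Nu(\zeta)}e^{u(\zeta)-Q_0(\zeta)}\le C'e^{-Nu(\zeta)}.$$
By (6) and (10), the mass outside $K$ before normalization is at most
$$CN^k\int|H|^2e^{-Nu}\le CN^ke^{-N(m-\gamma)}.$$
After normalization, it is at most $e^{-Nr}$ for large $N$. ∎

## Appendix C. Proof of Lemma 4

We construct an operator of small exponential norm that nearly maps $G(p)$ to $V(p)$. Put $L'=8L$, and consider the vector-valued entire function $U(p)=e^{Np^TAp/2}V(p)$.

**Step 1: Growth of $U$.** By (5),
$$N^{-1}\ln\|U(p)\|^2=p^\dagger\Gamma_\rho p+\operatorname{Re}p^T(A-A_\rho)p+O(\epsilon).$$
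When $\Gamma_\rho=\Gamma_*$, the main term equals $p^\dagger\Gamma_*p+a\operatorname{Re}p^Tp$, which is at most $|p|_\Gamma^2$. Hence, for $\Gamma_\rho$ in a neighbourhood of $\Gamma_*$ and small $\epsilon$,
$$\|U(p)\|^2\le e^{N(|p|_\Gamma^2+\gamma)}\qquad\text{for }p\in\mathbb C^k,\ |p|_\Gamma\le L'.\tag{13}$$

**Step 2: The operator.** Use the coordinates $z=\Gamma^{1/2}p$, and expand $U=\sum_\alpha u_\alpha z^\alpha$ in multi-indices. The vectors $e(p)=e^{iNp\cdot Z}$ satisfy $\langle e(q),e(p)\rangle=e^{Nq^\dagger\Gamma p}$. Therefore
$$e(p)=\sum_\alpha(N^{|\alpha|}/\alpha!)^{1/2}z^\alpha e_\alpha$$
for an orthonormal system $\{e_\alpha\}$. Define $\mathcal Te_\alpha=(\alpha!/N^{|\alpha|})^{1/2}u_\alpha$ for $|\alpha|\le NL'^2$, and let $\mathcal T$ vanish on the orthogonal complement of these vectors.

For such $\alpha$, the polydisc with radii $(\alpha_j/N)^{1/2}$ lies in the ball where (13) holds. Cauchy's estimate and Stirling's formula give
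$$\|\mathcal Te_\alpha\|^2\le e^{\gamma N}\prod_j\frac{\alpha_j!\,e^{\alpha_j}}{\alpha_j^{\alpha_j}}\le Ce^{\gamma N}N^{k/2},$$
with the convention $0^0=1$. There are $O(N^k)$ such indices. Bounding the operator norm by the Hilbert–Schmidt norm, we obtain $\|\mathcal T\|\le e^{\gamma N}$ for large $N$.

**Step 3: The remainder.** Let $U_j$ be the homogeneous part of $U$ of degree $j$. Then $\mathcal Te(p)=\sum_{j\le NL'^2}U_j(p)$. For $|p|_\Gamma\le L$, the one-variable Cauchy estimate and (13) give $\|U_j(p)\|\le e^{NL'^2}8^{-j}$. Hence
$$\|U(p)-\mathcal Te(p)\|\le2(e/8)^{NL'^2}\le e^{-L^2N}$$
for large $N$.

For real $p$, multiply by $e^{-Np^TAp/2}\le1$. This gives $\|V(p)-\mathcal TG(p)\|\le e^{-L^2N}$ when $|p|_\Gamma\le L$. For every real $p$, the vectors $V(p)$ and $G(p)$ have unit norm, so the same difference is at most $2e^{\gamma N}$.

The triangle inequality and Plancherel's theorem now give
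$$\big\|1_{\mathsf B}\mathcal F[\varphi V]\big\|_2\le\|\mathcal T\|\,\big\|1_{\mathsf B}\mathcal F[\varphi G]\big\|_2+\big\|\varphi\,(V-\mathcal TG)\big\|_2 .$$
Splitting the last norm at $|p|_\Gamma=L$ yields the lemma. ∎
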